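\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\DeclareMathOperator{\scl}{sc}

\begin{document}

\begin{frontmatter}

\title{Can One Analog Neuron Wait?\\ Separation of Analog Neuron Hierarchy by Neutral Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A 1ANN is a recurrent network of binary-state neurons with one extra saturated-linear analog neuron. Even with rational weights and online input, such networks accept some languages that are not context-free. We ask how much of this power survives when the input may pause, that is, when a neutral letter may be inserted anywhere. We prove that none of it does: every language with a neutral letter that is accepted online by a 1ANN with rational weights is regular. Consequently, adding a neutral letter to \emph{any} non-regular language in 1ANNs produces a language in 2ANNs $\setminus$ 1ANNs. The lower bound holds for arbitrary real weights, provided that the self-loop weight $w$ of the analog neuron satisfies $|w|<1$, or is transcendental, or is algebraic with no conjugate on the unit circle. It fails for $w=\pm1$. The main case is $|w|>1$, where we show that the traces left by pauses can be made to add up until equivalent states spread over a whole interval.
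\end{abstract}

\end{frontmatter}

\section{Analog Neuron Hierarchy and Input Pauses}

A device that processes a stream of data must usually cope with periods in which nothing relevant arrives. For a finite automaton, a pushdown automaton, or a Turing machine, this is no problem, since the machine can leave its memory untouched. A recurrent neural network (NN) has no such instruction. Each neuron recomputes its state at every step, so keeping a value is itself a computation. This paper examines whether the smallest analog NNs are able to perform it.

NNs with binary states are equivalent to finite automata and accept the regular languages (REG)~\cite{Minsky67}, while NNs of saturated-linear analog neurons with rational weights simulate Turing machines~\cite{Siegelmann95}. To fill the gap, \v{S}\'{\i}ma studied $\alpha$ANNs, which are binary-state NNs with $\alpha$ extra analog neurons. For rational weights, their language classes form the \emph{analog neuron hierarchy}~\cite{Sima20}
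\[
\mbox{REG}=\mbox{0ANNs}\subseteq\mbox{1ANNs}\subseteq\mbox{2ANNs}\subseteq\cdots
\]
Throughout this paper, networks work \emph{online}, with a bounded delay between consecutive input letters. One analog neuron already goes far beyond finite automata. For example, the class 1ANNs contains the language
\begin{equation}
\label{cut}
\left\{x_1\ldots x_n\in\{0,1\}^*\,\left|\,\sum_{k=1}^n x_{n-k+1}\left(\tfrac{27}{8}\right)^{-k}<\tfrac14\right.\right\},
\end{equation}
which is not context-free~\cite{Sima19,Sima18}, \cite[Example~1]{Sima21}.

In~\cite{Sima21}, \v{S}\'{\i}ma uses a 1ANN as a subroutine in order to implement the reduction~\cite{JanSim21} of $L_\#=\{0^n1^n\mid n\geq1\}$ to any non-regular deterministic context-free language. The subroutine is never stopped in that construction. It is fed from a buffer which is always refilled before it runs empty. We ask whether such a precaution is necessary:
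\begin{quote}
\emph{Which languages can a 1ANN accept if its input may pause?}
\end{quote}
Formally, let $e$ be a new letter, and let $L^e$ consist of the words that belong to $L$ after all occurrences of $e$ are deleted. The letter $e$ is called \emph{neutral}. A network for $L^e$ need not be related in any way to a network for $L$, and it is free to keep recoding its analog state during a pause. Nevertheless, we prove that
\[
L^e\in\mbox{1ANNs}\quad\mbox{if{f}}\quad L\in\mbox{REG}\,.
\]
A second analog neuron is enough for waiting. Hence every non-regular language on the first level of the hierarchy, such as (\ref{cut}), yields a separation from the second level:
\[
L\in\mbox{1ANNs}\setminus\mbox{REG}\quad\mbox{implies}\quad L^e\in\mbox{2ANNs}\setminus\mbox{1ANNs}\,.
\]
Our argument also excludes from 1ANNs all Dyck languages, even with one pair of brackets, and the word problems of all infinite finitely generated groups.

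For real weights, the answer depends on the self-loop weight $w$ of the analog neuron. We call $w$ \emph{hyperbolic} if it is transcendental, or if it is algebraic and its minimal polynomial has no root of modulus~1. All rationals except $\pm1$ are hyperbolic. The lower bound holds whenever $|w|<1$ or $w$ is hyperbolic, with no restriction on the other weights. Some condition is needed, because for $w=\pm1$ an irrational rotation accepts both $L_\#$ and $L_\#^e$ (Example~\ref{rotation}). This example also shows that the claim that no 1ANN with \emph{real} weights accepts $L_\#$ \cite[Theorem~1]{Sima20}, and its consequence \cite[Theorem~3]{Sima21}, are not correct as stated. We use neither of them.

For $|w|<1$, a long pause makes the network forget. For $|w|>1$, the obstacle is the opposite one: the network cannot forget \emph{when} the pauses occurred. By moving pauses, we create many tiny perturbations of the analog state, timed so that they all grow to about the same size at the same instant. Their partial sums give equivalent states that are arbitrarily densely spaced in an interval of fixed length. This leaves no room for infinitely many classes of states.

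The collapse of a language class to REG in the presence of a neutral letter is known in logic as the Crane Beach property~\cite{Barrington05}. The closest result for NNs that we know of is due to Knorozova and Ronca~\cite{Knorozova24}. They proved that, among languages with a neutral letter, recurrent neural cascades with positive recurrent weights capture exactly the star-free ones. Cascades have no feedback between different neurons. In a 1ANN, feedback through the binary neurons makes the dynamics during a pause discontinuous and, for $|w|>1$, possibly chaotic. The idea of filling an interval by summing small perturbations of matching sizes appears in the work of Fraser, Henderson, Olson, and Robinson on self-similar sets~\cite[Theorem~3.1]{Fraser15}. There, the affine maps can be composed at will. Here the network decides which affine map is applied, so both matching the sizes and avoiding the discontinuities require additional arguments.

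Section~\ref{model} defines the model and gives the example with $w=\pm1$. Section~\ref{technical} contains the technical lemmas, mostly about the case $|w|>1$. The main theorems are proven in Section~\ref{separation}, and Section~\ref{concl} lists what remains open.

\section{Neural Acceptors of Languages with Neutral Letters}
\label{model}

We use the model of~\cite{Sima21}. A \emph{1ANN} ${\cal N}$ has neurons $1,\ldots,s$, real weights $w_{ji}$ including the biases $w_{j0}$, and a fixed initial state in $\{0,1\}^{s-1}\times[0,1]$. With $y_0^{(t)}=1$, the states evolve as
\[
y_j^{(t+1)}=H\left(\sum_{i=0}^s w_{ji}y_i^{(t)}\right)\ \mbox{ for }j<s\,,\qquad
y_s^{(t+1)}=\sigma\left(\sum_{i=0}^s w_{si}y_i^{(t)}\right),
\]
where $H(\xi)=1$ for $\xi\geq0$, $H(\xi)=0$ for $\xi<0$, and $\sigma(\xi)=\min(1,\max(0,\xi))$. We write $w=w_{ss}$ for the \emph{self-loop weight}. A \emph{2ANN} is defined in the same way with two neurons using $\sigma$.

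The binary neurons include one input neuron for each letter of a finite alphabet $\Sigma$, and two neurons nxt and out. Let $\tau_1<\tau_2<\cdots$ be the instants that come one step after nxt fires. At time $\tau_k$, the input neurons are externally set to the one-hot code of the $k$th input letter, and at all other times they are~0. The prefix of length $k\geq0$ is accepted if{f} out fires at time $\tau_{k+1}$. The protocol is \emph{online}: there is a constant $\delta$ such that $\tau_{k+1}-\tau_k\leq\delta$ for all inputs and all $k\geq 0$, where $\tau_0=0$. The accepted language is denoted by ${\cal L}({\cal N})$. When 1ANNs and 2ANNs denote language classes, the weights are rational.

For a language $L$ and a word $u$, let $u^{-1}L=\{v\mid uv\in L\}$ be the (left) \emph{quotient}. A language is regular if{f} it has finitely many quotients. A nonempty word $z$ is \emph{neutral} for $L$ if $uzv\in L\Leftrightarrow uv\in L$ for all $u,v$. Thus $e$ is neutral for $L^e$, and $L^e$ is regular if{f} $L$ is.

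Our proof needs pauses only along one infinite input. We say that $L$ has an \emph{idle ray} if there are a word $u$, a nonempty word $z$, and a sequence of words $v_1,v_2,\ldots$ taken from a finite set, such that the quotients
\begin{equation}
\label{ray}
L_k=(uv_1\ldots v_k)^{-1}L\,,\quad k\geq0\,,
\end{equation}
are pairwise distinct and satisfy $z^{-1}L_k=L_k$. For instance, allowing $e$ only among the zeros of $L_\#$ gives a language with an idle ray.

\begin{example}
\label{rotation}
Binary neurons can run a finite automaton~\cite{Minsky67} as a \emph{controller} of the analog units. We fix its timing in cycles of four steps. At time $4k$, the state of the controller is held in one-hot code. At time $4k+1$, further neurons hold copies of this state and of the input neurons, together with the results of finitely many threshold tests on the analog states. At time $4k+2$, exactly one neuron fires in a layer of conjunctions, one for each combination of these data. At time $4k+3$, disjunctions produce the next state and an output bit, and they may activate nxt and at most one \emph{command} neuron. At time $4k+4$, the state and the output bit have been copied to the state neurons and to out, and the command has acted on the analog units. Every conjunction involves a state, so nxt and the commands are silent at all other times.

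Let the analog neuron have the excitation $y+b$ for $w=1$, or $1-y+b$ for $w=-1$. Here $y$ is its state and $b$ is the weight from the active command, with $b=0$ if there is none. In both cases, a whole cycle performs
\begin{equation}
\label{add}
y\mapsto\sigma(y+b)\,.
\end{equation}

Start with $y=0$ and put $\alpha=\sqrt2/4$. On the letters $0$, $1$, and $e$, the controller adds $\alpha$, $\frac12-\alpha$, and $0$, respectively. In the next cycle, it subtracts $\frac12$ if $y\geq\frac12$. After $m$ zeros and $n$ ones, we have $0\leq y<\frac12$ and $y\equiv(m-n)\alpha$ modulo $\frac12$. Since $\alpha$ is irrational, the test $y\leq0$ in a third cycle decides whether $m=n$. The controller also checks that the letters other than $e$ form a word in $0^+1^+$. This 1ANN accepts $L_\#^e$ online, and it accepts $L_\#$ over the alphabet $\{0,1\}$. Counting by an irrational rotation is a familiar device in quantum automata~\cite{Ambainis02}.
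\end{example}

\section{Technical Properties of the Analog Register}
\label{technical}

We first replace a 1ANN by piecewise affine maps of the line (Lemma~\ref{register}). The rest of the section concerns hyperbolic $w$ with $|w|>1$. Lemmas~\ref{finite}--\ref{meet} show that different placements of pauses rarely lead to the same state. Lemma~\ref{tree} selects many such placements that avoid all discontinuities. Lemmas~\ref{scales}--\ref{chain} combine them into a finely spaced chain of equivalent states.

The following notion is a variant of the finite automaton with a register from~\cite{Sima14}. A \emph{$w$-automaton} consists of a finite union $X\subset\mathbb{R}$ of disjoint closed unit intervals, an initial state $x_0\in X$, an accepting set $A\subseteq X$, and maps $f_a:X\to X$ for $a\in\Sigma$. We require that there be an integer $\delta\geq 1$ and a finite set $D\subset X$, containing the endpoints of the intervals, with the following property. On each connected component of $X\setminus D$, called a \emph{cell}, the indicator of $A$ is constant, and each $f_a$ is either constant or of the form
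\begin{equation}
\label{piece}
x\mapsto w^jx+b\qquad\mbox{with }1\leq j\leq\delta\,.
\end{equation}
For a word $v$, let $f_v$ apply the maps of its letters from left to right, and let $\chi_v$ be the indicator of $f_v^{-1}(A)$. The \emph{language of a state} $x$ is $\Lambda(x)=\{v\mid\chi_v(x)=1\}$, so that $\Lambda(f_u(x))=u^{-1}\Lambda(x)$. The automaton accepts $\Lambda(x_0)$, and the states $f_u(x_0)$ are \emph{reachable}.

The preimage of a finite set under a non-constant affine map is finite. Hence each $f_v$ with $v$ nonempty again has the above form, for larger $D$ and $\delta$. In particular, each $\chi_v$ is a step function with finitely many discontinuities.

\begin{lemma}
\label{register}
The language of a 1ANN with self-loop weight $w$ is accepted by a $w$-automaton.
\end{lemma}

\begin{proof}
Number the joint states of the binary non-input neurons by integers $i$, and encode $i$ together with the analog state $y$ as $2i+y$. This defines $X$. Let $x_0$ encode the state at time $\tau_1$, and let $A$ consist of the states in which out fires. To obtain $f_a(x)$, present $a$ in the state $x$ and run the network until one step after nxt fires, but for at most $\delta$ steps. The cutoff has no effect on reachable states.

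For a fixed binary state, finitely many points divide $[0,1]$ into open intervals on which the next binary state is constant and the next analog state is either constant or of the form $wy+b$. Composing at most $\delta$ such steps gives the required form. The encoding changes only the additive constants.~\qed
\end{proof}

For the rest of this section, we fix a $w$-automaton with $w$ hyperbolic and
\[
\beta=|w|>1\,.
\]
A transition from $x$ to $f_a(x)$ is \emph{affine} if $x$ lies in a cell on which $f_a$ has the form (\ref{piece}), and then $j$ is its \emph{duration}. A run is affine if all its transitions are, and its duration is the sum of theirs.

Let $E$ be the set consisting of $0$, $x_0$, the points of $D$, the constants $b$ from (\ref{piece}), and the end states of all non-affine transitions. This set is finite. For $t\geq0$, put
\[
\Gamma_t=\left\{\left.\sum_{i=0}^{t-1}c_iw^i\,\right|\,c_i\in E\right\},\qquad\Delta_t=\Gamma_t-\Gamma_t\,.
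\]
These sets are finite, and $\Gamma_t\subseteq\Delta_t\subseteq\Delta_{t+1}$. Composing the maps (\ref{piece}) shows that
\begin{equation}
\label{run}
\mbox{an affine run of duration $t$ from $x$ ends in }w^tx+\Gamma_t\,.
\end{equation}
The differences that can first be created and later be canceled form the set
\[
Z=\left\{z\mid z\in\Delta_n\mbox{ and }w^tz\in\Delta_t\mbox{ for some }n,t\geq0\right\},
\]
which contains $0$. The next lemma is the only place where hyperbolicity is used. Its argument with conjugates is standard in the study of automata for representations of zero, see~\cite{Frougny92,Frougny18}.

\begin{lemma}
\label{finite}
The set $Z$ is finite.
\end{lemma}

\begin{proof}
Choose a basis of the vector space spanned by $E$ over the field $\mathbb{Q}(w)$. Scale it so that all coordinates of the elements of $E-E$ lie in $\mathbb{Z}[w]$ if $w$ is transcendental, and are algebraic integers if $w$ is algebraic. Let $B$ be the finite set of these coordinates. Every coordinate $\zeta$ of an element of $Z$ can be written as two finite sums
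\begin{equation}
\label{two}
\zeta=\sum_{i\geq0}b_iw^i=\sum_{i\geq1}b'_iw^{-i}\,,\qquad b_i,b'_i\in B\,.
\end{equation}
It suffices to show that only finitely many $\zeta$ satisfy (\ref{two}).

Suppose $w$ is transcendental. Let the polynomials in $B$ have degrees at most $g$ and coefficients of modulus at most $h$. By the first sum, $\zeta$ is an integer polynomial in $w$ with coefficients of modulus at most $(g+1)h$. By the second sum, its degree is less than $g$. There are finitely many such polynomials.

Suppose $w$ is algebraic. For each non-archimedean absolute value of $\mathbb{Q}(w)$, one of $w$ and $w^{-1}$ has absolute value at most~1, and the corresponding sum shows that so does $\zeta$. Thus $\zeta$ is an algebraic integer. For each embedding of $\mathbb{Q}(w)$ into $\mathbb{C}$, the image of one of $w$ and $w^{-1}$ has modulus strictly less than~1. The corresponding sum bounds the image of $\zeta$ by a convergent geometric series that does not depend on $\zeta$. A number field contains only finitely many algebraic integers whose conjugates obey a given bound.~\qed
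\end{proof}

We call a state $x$ \emph{stable} if, for each word $v$, the function $\chi_v$ is constant in some neighborhood of $x$. The neighborhood may depend on $v$.

\begin{lemma}
\label{stable}
Every reachable state $x\notin E\cup Z$ is stable.
\end{lemma}

\begin{proof}
Take a run from $x_0$ to $x$, and consider its part after the last non-affine transition, or the whole run if there is none. This part starts in $E$, so $x\in\Gamma_n$ for some $n$ by (\ref{run}). If an affine run of duration $t\geq1$ led from $x$ to a point of $D\subseteq\Gamma_t$, then $w^tx\in\Delta_t$ and $x\in Z$. Also $x\notin D$. Hence no affine run from $x$ ends in $D$.

It follows that the run from $x$ on $v$ stays in open cells until it ends or applies a constant piece. All states close enough to $x$ visit the same cells up to that moment, and therefore give the same answer.~\qed
\end{proof}

From now on until the end of the section, we assume that there are letters $e,a_1,a_2,\ldots$ and pairwise distinct quotients $L_0,L_1,\ldots$ of $\Lambda(x_0)$ such that
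\begin{equation}
\label{letters}
e^{-1}L_k=L_k\quad\mbox{and}\quad a_{k+1}^{-1}L_k=L_{k+1}\qquad\mbox{for all }k\geq0\,.
\end{equation}
Since $E\cup Z$ is finite, we can discard finitely many initial terms and renumber, so that no $L_k$ is the language of a state in $E\cup Z$. A reachable state $x$ has \emph{rank} $k$ if $\Lambda(x)=L_k$. States of every rank exist, and all of them are stable by Lemma~\ref{stable}. From a state of rank $k$, the letters $e$ and $a_{k+1}$ lead to states of ranks $k$ and $k+1$. These lie outside $E$, so both transitions are affine.

Put $M=2\delta|Z|$. The \emph{blocks} at rank $k$ are the $M$ words
\begin{equation}
\label{block}
a_{k+1}\ldots a_{k+i}\;e^{\delta M}\,a_{k+i+1}\ldots a_{k+M}\,,\qquad 1\leq i\leq M\,,
\end{equation}
which differ only in the position of the pause. An \emph{$m$-segment} at rank $k$ is a concatenation of $m$ blocks at ranks $k,k+M,\ldots,k+(m-1)M$. There are $M^m$ of them, and each leads from rank $k$ to rank $k+mM$ by an affine run.

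\begin{lemma}
\label{meet}
Fix a state $x$ of rank $k$, a word $v$, an integer $t$, and a state $y$. There are at most $2^{-m}M^m$ $m$-segments $u$ at rank $k$ such that the run from $x$ on $uv$ is affine, has duration $t$, and ends in $y$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Put $\tau=\delta M$ and consider such a run whose first block is (\ref{block}). Its pause begins at time at most $\delta i\leq\tau$ and ends at time at least $i+\delta M>\tau$. Hence the last state $x'$ that the run reaches by time $\tau$ has rank $k+i$. In particular, $x'$ determines the first block.

The state $x'$ is reached at time $\tau-j$, where $0\leq j<\delta$, and the next transition has duration greater than $j$. Therefore the number $p=w^jx'$ satisfies
\[
p\in w^\tau x+\Gamma_\tau\qquad\mbox{and}\qquad y\in w^{t-\tau}p+\Gamma_{t-\tau}\,.
\]
If $p'$ is obtained in the same way from another such run, then $p-p'\in\Delta_\tau$ and $w^{t-\tau}(p-p')\in\Delta_{t-\tau}$, so $p-p'\in Z$. Thus there are at most $|Z|$ possible values of $p$, and at most $\delta|Z|=M/2$ possible states $x'$ and first blocks. For each possible first block, apply the induction hypothesis to the state after that block and the remaining duration.~\qed
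\end{proof}

\begin{lemma}
\label{tree}
There are $\gamma>0$, an integer $T$, and an infinite complete binary tree, with ranked states at its nodes and words on its edges, such that:
\begin{enumerate}
\item[(i)] The word on each edge leads from the state of the parent to the state of the child by an affine run of duration between $1$ and $T$. All states of this run have distance at least $\gamma$ from $D$.
\item[(ii)] The rank at a node depends only on its depth, and strictly increases with the depth.
\item[(iii)] Define the \emph{time} of a node as the total duration of the path from the root. Distinct nodes of equal depth and equal time carry distinct states.
\end{enumerate}
\end{lemma}

\begin{proof}
An $m$-segment has length $\ell=mM(\delta+1)$ and duration at most $T=\delta\ell$. Both numbers are linear in $m$, so we can fix $m\geq 1$ with
\begin{equation}
\label{choicem}
2^m\geq16\,T(\ell+1)|D|\qquad\mbox{and}\qquad 2^m>4\,T|Z|\,.
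\end{equation}
Below, a segment means an $m$-segment at the appropriate rank. Choose $\gamma>0$ so that all nonzero elements of $\Delta_{2T}$ have modulus at least $2\gamma$. A run is \emph{safe} if all its states, including the first and the last, have distance at least $\gamma$ from $D$. A ranked state is \emph{good} if at least half of the segments give a safe run from it.

Let $x$ be any ranked state, and let $u,u'$ be two consecutive segments chosen independently and uniformly. Fix $u'$, a prefix $v$ of $u'$, a duration $t\in\{1,\ldots,2T\}$, and a point $d\in D$. By (\ref{run}), the interval $(d-\gamma,d+\gamma)$ contains at most one end state of an affine run of duration $t$ from $x$. By Lemma~\ref{meet}, the run on $uv$ has duration $t$ and ends in this interval with probability at most $2^{-m}$. Summing over $v,t,d$ shows that the run on $u'$ from $f_u(x)$ is unsafe with probability at most
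\[
(\ell+1)\cdot2T\cdot|D|\cdot2^{-m}\leq\tfrac18\,.
\]
Hence $f_u(x)$ fails to be good with probability at most $\frac14$. In particular, a good state exists, and we place it at the root.

Now let $x$ be good. At least $M^m/4$ segments give a safe run from $x$ to a good state. At least $M^m/(4T)$ of these runs have the same duration. By Lemma~\ref{meet} and (\ref{choicem}), they have at least $2^m/(4T)>|Z|$ distinct end states. Thus two of these end states $y,y'$ satisfy $y-y'\notin Z$. We make them the children of $x$, label the edges by the corresponding segments, and continue recursively. This gives (i) and (ii).

Two distinct nodes of equal depth descend from two siblings, with states $y$ and $y'$. The siblings have equal times. If the two nodes also have equal times, then the runs leading to them from $y$ and $y'$ have the same duration $t$. If these runs ended in the same state, then (\ref{run}) would give $w^t(y-y')\in\Delta_t$. Since $y-y'\in\Delta_T$, this would mean $y-y'\in Z$. This proves (iii).~\qed
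\end{proof}

The \emph{scale} of a real number $z\neq0$ is the integer $\scl(z)=\lfloor-\log_\beta|z|\rfloor$. It is the time that a perturbation $z$ needs to grow to roughly unit size:
\begin{equation}
\label{scale}
\beta^{-1}<\left|w^{\scl(z)}z\right|\leq1\,.
\end{equation}
For a finite set $Y\subset\mathbb{R}$ and $y\in Y$, let $S_Y(y)=\{\scl(y'-y)\mid y'\in Y,\ y'\neq y\}$. We put $C=\lceil2\beta\rceil$.

\begin{lemma}
\label{scales}
For every finite $Y\subset\mathbb{R}$ and every integer $r\geq0$, at most $C^r$ points $y\in Y$ satisfy $|S_Y(y)|\leq r$.
\end{lemma}

\begin{proof}
The claim is clear if $r=0$ or $|Y|\leq1$. Otherwise let $h>0$ be the diameter of $Y$, and partition $Y$ into at most $C$ parts of diameter at most $h/(2\beta)$. Each $y\in Y$ has distance at least $h/2$ from some point of $Y$. The scale of this distance is smaller than the scale of any nonzero difference within the part $Y'$ containing $y$. Hence $|S_{Y'}(y)|\leq|S_Y(y)|-1$, and the claim follows by induction on $r$.~\qed
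\end{proof}

Consider an infinite branch of the tree and its part from a node $p$ to a later node $q$. A \emph{detour} around this part is a downward path from $p$ to a node $q'\neq q$ with the same depth and the same time as $q$. This common time is the \emph{end time} of the detour. Its \emph{offset} is the state of $q'$ minus the state of $q$, which is nonzero by Lemma~\ref{tree}(iii).

We cannot prescribe the scale of an offset. The next lemma uses averaging to find many detours whose offsets reach unit size simultaneously.

\begin{lemma}
\label{align}
For all integers $K,r_0\geq1$, there are an infinite branch, an integer $\theta$, and $K$ detours around pairwise edge-disjoint parts of the branch, with end times $t_i\leq\theta-r_0$ and offsets $z_i$, such that the numbers
\[
\eta_i=w^{\theta-t_i}z_i\,,\qquad i=1,\ldots,K\,,
\]
have the same sign and satisfy $\beta^{-1}<|\eta_i|\leq1$.
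\end{lemma}

\begin{proof}
Fix an integer $g$ with $2^g\geq2C^3$. Let $r\geq r_0$ be an integer so large that $grT\,2^{-r}\leq\frac12$ and that all nonzero differences of points of $X$ have scale at least $-r$.

The $2^{gr}$ descendants that lie $gr$ levels below a given node fall into at most $grT$ classes of equal time. Within a class, the states are distinct. By Lemma~\ref{scales}, the fraction of these descendants that have at most $3r$ scales within their class is at most
\[
grT\,C^{3r}\,2^{-gr}\leq\tfrac12\,.
\]
There are only $2r$ integers in $[-r,r)$. Consequently, for at least half of the downward paths of length $gr$ from the given node, the offsets of the detours around the path have at least $r$ different scales that are $\geq r$. All these offsets lie in the finite set $\Delta_{grT}$. Their scales are therefore bounded by an integer $\rho(r)\geq r$ that does not depend on the node.

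Put $J=4g(T+1)K$, and choose $r_1<\cdots<r_J$ as above such that
\begin{equation}
\label{sparse}
r_{j+1}>\rho(r_j)+gr_jT\qquad\mbox{for }1\leq j<J\,.
\end{equation}
Let $R$ be a common multiple of the numbers $gr_j$ that exceeds all $\rho(r_j)$. For each $j$, cut the first $R$ edges of a branch into $R/(gr_j)$ consecutive paths of length $gr_j$, called \emph{windows of order} $j$. We say that a window of order $j$ \emph{points to} the integer $t+\scl(z)$ whenever there is a detour around it with end time $t$ and offset $z$ such that $\scl(z)\geq r_j$. All these integers lie in $\{1,\ldots,(T+1)R\}$.

On a uniformly random branch, each window of order $j$ points to at least $r_j/2$ integers in expectation. Hence some branch has at least
\[
\sum_{j=1}^J\frac{R}{gr_j}\cdot\frac{r_j}{2}=\frac{JR}{2g}=2K(T+1)R
\]
pairs consisting of a window and an integer to which it points. On this branch, at least $2K$ windows point to the same integer $\theta$.

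These windows are pairwise edge-disjoint. For windows of the same order, this holds by construction. A window of order $j$ that points to $\theta$ lies within the time interval
\[
[\,\theta-\rho(r_j)-gr_jT,\ \theta-r_j\,]\,,
\]
and these intervals are disjoint for different $j$ by (\ref{sparse}).

For each of the $2K$ windows, take a detour witnessing that it points to $\theta$. Its end time $t$ and offset $z$ satisfy $\theta-t=\scl(z)\geq r_0$, so $\beta^{-1}<|w^{\theta-t}z|\leq1$ by (\ref{scale}). At least $K$ of the numbers $w^{\theta-t}z$ have the same sign.~\qed
\end{proof}

\begin{lemma}
\label{chain}
Let $\lambda=\gamma\beta^{-T-1}$. For every $K\geq1$, there is a monotone sequence of states $y_0,\ldots,y_K$, all of the same rank, which is at least $K$, such that
\[
|y_K-y_0|\geq\lambda\qquad\mbox{and}\qquad|y_n-y_{n-1}|<\gamma/K\quad\mbox{for }n=1,\ldots,K\,.
\]
\end{lemma}

\begin{proof}
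Apply Lemma~\ref{align} with $r_0$ such that $K\beta^{-r_0}<\gamma$. Let $q$ be the last node on the branch whose time $t^*$ satisfies $K\beta^{t^*-\theta}<\gamma$. All $K$ detours end by time $t^*$. The next node has time at most $t^*+T$, so
\begin{equation}
\label{tstar}
\gamma\beta^{-T}\leq K\beta^{t^*-\theta}<\gamma\,.
\end{equation}
For $n=0,\ldots,K$, take the word along the branch from the root to $q$, and replace the parts bypassed by the detours $1,\ldots,n$ with the words of these detours. Let $y_n$ be the state reached on the resulting word from the state of the root.

The language of $f_u(x)$ depends only on $u$ and $\Lambda(x)$. By Lemma~\ref{tree}(ii), all $y_n$ thus have the same rank as the state $y_0$ of $q$. This rank is at least $K$, since the depth of $q$ is at least $K$. We claim that
\begin{equation}
\label{sum}
y_n=y_0+w^{t^*-\theta}(\eta_1+\cdots+\eta_n)\,.
\end{equation}

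To see this, compare the actual run with a reference state that moves along the runs in the tree. The reference follows the branch, takes each of the detours $1,\ldots,n$, and jumps back to the branch at the end of each of them. We show by induction that, at time $t\leq t^*$, the actual state minus the reference equals $w^{t-\theta}\sum\eta_i$, where the sum is over the detours from which the reference has already jumped back.

This holds at the root. By (\ref{tstar}), the difference has modulus less than $\gamma$, whereas the reference has distance at least $\gamma$ from $D$. Both states thus lie in the same cell. The next letter applies the same map (\ref{piece}) to both, which advances the time by $j$ and multiplies the difference by $w^j$. The jump at the end of detour $i$ adds $z_i=w^{t_i-\theta}\eta_i$ to the difference. This completes the induction and proves (\ref{sum}).

The numbers $\eta_i$ have the same sign and moduli in $(\beta^{-1},1]$, so the lemma follows from (\ref{tstar}) and (\ref{sum}).~\qed
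\end{proof}

\section{Separation of 1ANNs by Neutral Letters}
\label{separation}

We first prove the lower bound in its most general form. Then we specialize it to neutral words, and finally we show that a second analog neuron removes the limitation.

\begin{theorem}
\label{main}
Let ${\cal N}$ be an online 1ANN with real weights whose self-loop weight $w$ satisfies $|w|<1$ or is hyperbolic. Then ${\cal L}({\cal N})$ has no idle ray.
\end{theorem}

\begin{proof}
Suppose that $L={\cal L}({\cal N})$ has an idle ray (\ref{ray}), and take a $w$-automaton for $L$ from Lemma~\ref{register}. The words $v_k$ are nonempty because the quotients are distinct. For each of the finitely many words $v$ among $z,v_1,v_2,\ldots$, add a new letter that acts as $f_v$. The result is again a $w$-automaton. Two states have the same language over the extended alphabet if{f} they do over the original one. We can therefore assume (\ref{letters}), with pairwise distinct $L_k$.

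First let $|w|>1$, so that Section~\ref{technical} applies. Let $Y_K$ be the set of states from Lemma~\ref{chain}. Its convex hull has length at least $\lambda$, and hence contains an interval $(i\lambda/2,(i+1)\lambda/2)$ with $i\in\mathbb{Z}$. Since $X$ is bounded, one such interval $I$ serves for all $K$ in an infinite set ${\cal K}$. The gaps in $Y_K$ are smaller than $\gamma/K$, so every nonempty open subinterval of $I$ meets $Y_K$ for all sufficiently large $K\in{\cal K}$.

The rank of $Y_K$ tends to infinity with $K$. Thus $I$ contains two states $y,y'$ of different ranks, and there is a word $v$ with $\chi_v(y)\neq\chi_v(y')$. Both states are stable, so $\chi_v$ is constant on an open subinterval of $I$ around each of them. For large $K\in{\cal K}$, the set $Y_K$ meets both subintervals. This is impossible, because all states in $Y_K$ have the same language.

Now let $|w|<1$, and put $f=f_e$. On every cell, $f$ is Lipschitz with constant $|w|$. We use an elementary argument on piecewise contractions (cf.~\cite{Nogueira15} for the injective case). Let $\Omega$ be the union of $D$ and of all periodic orbits of $f$ that avoid $D$.

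The set $\Omega$ is finite. Indeed, given such a periodic orbit $O$, choose $y\in O$ and $d\in D$ at minimum distance. Any point closer than $|y-d|$ to a point of $O$ shares a cell with it, and so its iterates approach $O$. In particular, $O$ attracts the open interval between $d$ and $y$. No point is attracted by two different periodic orbits, so there are at most $2|D|$ such orbits.

Next, every orbit $(f^n(x))_{n\geq0}$ has a subsequence converging to a point of $\Omega$. If no subsequence converges to a point of $D$, then the orbit eventually keeps some distance $\varepsilon>0$ from $D$. Choose two terms $f^n(x)$ and $f^{n+p}(x)$ of this tail, with $p\geq1$, at distance less than $\varepsilon$. By induction on $i$, the points $f^{n+i}(x)$ and $f^{n+p+i}(x)$ share a cell and have distance at most $|w|^i\varepsilon$. Hence $f^{n+kp}(x)$ converges to some $y$ as $k\to\infty$. By continuity on cells, all iterates of $y$ have distance at least $\varepsilon$ from $D$, and $f^p(y)=y$. Thus $y\in\Omega$.

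Finally, take a state $x$ with $\Lambda(x)=L_k$. By (\ref{letters}), its whole orbit has the language $L_k$. Choose a subsequence that converges to some $y\in\Omega$ and is constant, strictly increasing, or strictly decreasing. For every word $v$, the bit $\chi_v(x)$ then equals the value, the left limit, or the right limit, respectively, of the step function $\chi_v$ at $y$. This leaves at most $3|\Omega|$ possibilities for $L_k$, a contradiction.~\qed
\end{proof}

\begin{theorem}
\label{neutral}
Let $L$ be a language with a neutral word that is accepted online by a 1ANN with self-loop weight $w$. If all weights are rational, or $|w|<1$, or $w$ is hyperbolic, then $L$ is regular.
\end{theorem}

\begin{proof}
Suppose $L$ is not regular. Its minimal deterministic automaton, whose states are the quotients of $L$, is then infinite and finitely branching. By K\"onig's lemma, it has an infinite path from the initial state without repeated states. The neutral word fixes every quotient, so this path is an idle ray. By Theorem~\ref{main}, only the case of rational weights with $w=\pm1$ remains.

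In that case, let $q$ be a common denominator of the weights. All analog states belong to the finite set
\[
[0,1]\cap\left(\left\{0,\,y_s^{(0)},\,-y_s^{(0)}\right\}+\tfrac1q\,\mathbb{Z}\right).
\]
The network thus has finitely many reachable states, and $L$ is regular after all.~\qed
\end{proof}

A matching pair of brackets is neutral for a Dyck language. A generator followed by its inverse is neutral for the word problem of a group, and distinct group elements give distinct quotients. By Theorem~\ref{neutral}, the class 1ANNs therefore contains no Dyck language and no word problem of an infinite finitely generated group.

\begin{theorem}
\label{sep}
Let $L$ be accepted online by a 1ANN ${\cal N}$ with self-loop weight $w$.
\begin{enumerate}
\item[(i)] If the weights of ${\cal N}$ are rational and $L$ is not regular, then $L^e\in\mbox{\rm 2ANNs}\setminus\mbox{\rm 1ANNs}$.
\item[(ii)] Suppose $w$ is rational or transcendental. Then $L^e$ is accepted online by some 1ANN with real weights and self-loop weight $w$ if{f} $L$ is regular or $w=\pm1$.
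\end{enumerate}
\end{theorem}

\begin{proof}
The negative assertions follow from Theorem~\ref{neutral}. A regular language needs only binary neurons. It remains to construct networks for $L^e$ with two analog neurons, and with one analog neuron for $w=\pm1$.

We use the controller from Example~\ref{rotation}. Suppose it has an analog value $y$ that it can test against thresholds, and that in each cycle it can either keep or replace by $\sigma(wy+b)$, with $b$ chosen from a given finite set. Then it simulates one step of ${\cal N}$ per cycle, storing the binary state of ${\cal N}$ in its own state. When ${\cal N}$ is due to receive a letter, the controller keeps $y$, reports the state of the output neuron of ${\cal N}$, and requests a letter. It repeats this for as long as it receives $e$. Any other letter is passed to ${\cal N}$, and the simulation resumes. This accepts $L^e$ online.

For (i), represent $y$ as the sum of the states of two analog neurons, at most one of which is nonzero. Let $c_b$ be the state of the command neuron for $b$, and let $c=\sum_bc_b\in\{0,1\}$. Give the two analog neurons the excitations
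\[
y-c\qquad\mbox{and}\qquad wy+\sum_bb\,c_b-|w|(1-c)\,.
\]
Without a command, their next states are $y$ and $0$. Under the command for $b$, they are $0$ and $\sigma(wy+b)$. All weights of this 2ANN are rational.

For (ii) with $w=1$, the required operations are given by (\ref{add}). For $w=-1$, the analog neuron stores $y$ and $1-y$ in alternate simulated steps, and the controller remembers which one is stored. The identities
\[
1-\sigma(b-y)=\sigma\big(y+(1-b)\big)\,,\qquad\sigma(b-y)=\sigma\big((1-y)+(b-1)\big)
\]
show that each simulated step is again of the form (\ref{add}).~\qed
\end{proof}

\section{Conclusion}
\label{concl}

With rational weights, everything that one analog neuron adds to the power of an online finite automaton depends on uninterrupted input. Once a neutral letter is allowed, 1ANNs accept only regular languages, whereas two analog neurons can simulate any 1ANN through arbitrary pauses. The language $L^e$ reduces to $L$ by a one-state Mealy machine that erases $e$. Hence REG is the largest subclass of 1ANNs that is closed under inverse morphisms, and also the largest one closed under the truth-table Mealy reductions of~\cite{JanSim21}. In particular, the buffer construction of~\cite{Sima21} cannot be extended to all erasing reductions.

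For real weights, our results leave one countable family of self-loop weights undecided: the algebraic numbers $w$ with $|w|>1$ that have a conjugate on the unit circle, such as Salem numbers. The proof of Lemma~\ref{finite} does not apply to them. We conjecture that $w=\pm1$ are the only self-loop weights with which an online 1ANN can accept a non-regular language with a neutral letter.

The proof uses the bound on the delay in an essential way, and we do not know whether Theorem~\ref{neutral} holds for offline 1ANNs with rational weights. Nor does the method decide whether $L_\#$ itself can be accepted with rational weights, since $L_\#$ has no idle ray. Finally, the two analog neurons in Theorem~\ref{sep} pass a value directly to each other. It would be interesting to know whether several analog neurons with rational weights can wait if they communicate only through binary neurons.

\end{document}
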